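\documentclass[letterpaper,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Optimal Constants in the Lower Bounds on the Minimum Pseudodistance for $q$-ary PSK Modulation over AWGN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
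We determine the best possible constants in the eigenvalue bound and the linear-programming bound of Skachek and Flanagan on the minimum pseudodistance. The setting is that of linear codes over $\zz_q$ whose nonzero parity-check entries are units, used with $q$-ary phase-shift keying (PSK) on the additive white Gaussian noise (AWGN) channel. Consider connected regular Tanner graphs for which Tanner's eigenvalue bound $B$ on the Hamming distance is positive. The squared Euclidean distance is then at least $4\sin^2(\pi/q)B$. We show that the squared pseudodistance obeys the same bound on all such graphs if and only if $q\le 8$. For $8$-PSK this improves the known bound by the factor $4+2\sqrt2$. For $q\ge9$ we find the optimal constant, which has order $q^{-4}$. Both results follow from a bound whose constant depends on the normalized second eigenvalue, and which is asymptotically attained throughout its range by matrices with redundant rows.
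\end{abstract}

\section{Introduction}
\subsection{Background}

At high signal-to-noise ratio, the error rate of maximum-likelihood decoding on the AWGN channel is governed by the minimum Euclidean distance. Distinct $q$-ary PSK symbols lie at distance at least $\delta=2\sin(\pi/q)$. A lower bound $B$ on the Hamming distance therefore gives the lower bound $\delta^2B$ on the squared Euclidean distance. For a connected $(c,d)$-regular Tanner graph with $n$ variable vertices, Tanner~\cite{Tanner} obtained
\begin{equation}
B=n\cdot\frac{2c-\lambda_2}{\lambda_1-\lambda_2},
\label{eq:B}
\end{equation}
where $\lambda_1,\lambda_2$ are the squares of the two largest singular values of the incidence matrix.

Linear-programming (LP) and message-passing decoders can also be misled by \emph{pseudocodewords}~\cite{Wiberg,Feldman,KLVW}. For LP decoding, these are the codewords of finite covers of the Tanner graph, over rings as well as in the binary case~\cite{FSBG}. The role of the Euclidean distance passes to the \emph{pseudodistance} of~\cite{FKKR}, which was worked out for PSK in~\cite{KSR}.

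Vontobel and Koetter~\cite{VK} proved that, for binary codes, the squared pseudodistance is still at least $\delta^2B$. They also gave a second bound, computed by a linear program. Skachek and Flanagan~\cite{SF} extended both bounds to $q$-ary PSK, but with the constant
\[
(1-\cos(2\pi/q))^2=\delta^4/4
\]
in place of $\delta^2$. For $q=3$ they recovered $\delta^2$ by a separate calculation. Related work treats expander codes~\cite{KS}, binary codes that meet the eigenvalue bound~\cite{SmF,ZSF}, and the ternary fundamental cone~\cite{Skachek}. To our knowledge, the constants of~\cite{SF} have not been improved in the published literature. They leave a gap of order $q^2$ between the guarantees for pseudocodewords and for codewords.

In this work we determine how much of this gap is real. As in~\cite{SF}, the nonzero parity-check entries are units of $\zz_q$, and redundant rows are allowed. Let $\Delta$ be the largest distance between the PSK symbol of $0$ and that of a unit. Over connected regular graphs with $B>0$, the optimal constant in the eigenvalue bound is
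\[
\min\{\delta^2,\ (3+2\sqrt2)\,\delta^4/\Delta^2\}.
\]
It equals $\delta^2$ exactly when $q\le8$, and the two terms coincide at $q=8$. More generally, we find the optimal constant as a continuous function of $\lambda_2/c\in(0,2)$, for every group of edge labels containing $-1$ (Theorems~\ref{thm:main} and~\ref{thm:tight}). In the LP bound the optimal constant is $\delta^4/\Delta^2$ (Theorem~\ref{thm:lp}).

The spectral step is that of~\cite{Tanner,VK}. The new ingredients are a nonlinear change of the vector to which this step is applied, and a matching construction. Theorem~\ref{thm:lp} shows that a comparison with the binary minimum pseudoweight, as in~\cite{SF}, cannot give more than $\delta^4/\Delta^2$.

\subsection{Basic Definitions}

Fix $q\ge2$ and a subgroup $U$ of the unit group $\zz_q^*$ with $-1\in U$. Throughout, $\cH$ is an $m\times n$ matrix over $\zz_q$ \emph{whose nonzero entries lie in $U$}. The case $U=\zz_q^*$ is the setting of~\cite{SF}. The columns and rows are indexed by $\cI$ and $\cJ$, and row $j$ has support $\cI_j$. The Tanner graph joins $i$ to $j$ when $i\in\cI_j$.

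\begin{definition}
An \emph{$M$-cover} is given by a permutation $\sigma_{j,i}$ of $\{1,\dots,M\}$ for each edge of the Tanner graph. An array $\bp=(p_{i,\ell})\in\zz_q^{n\times M}$ is a \emph{pseudocodeword} if, for some $M$-cover,
\begin{equation}
\sum_{i\in\cI_j}\cH_{j,i}\,p_{i,\sigma_{j,i}(\ell)}=0
\qquad(j\in\cJ,\ 1\le\ell\le M).
\label{eq:cover}
\end{equation}
We write $f_i(k)$ for the fraction of indices $\ell$ with $p_{i,\ell}=k$.
\end{definition}

The symbol $k$ is transmitted as $\omega^k$, where $\omega=\exp(2\pi\imath/q)$. Put $e(k)=|1-\omega^k|$ and
\[
\delta=e(1),\qquad \Delta=\max_{u\in U}e(u),\qquad R=\Delta^2/\delta^2 .
\]
By symmetry it suffices to measure distances from the zero codeword~\cite{FSBG}. The squared pseudodistance of $\bp\ne0$ is $d_q^2(\bp)=S^2/V$, where~\cite{KSR,SF}
\begin{align*}
S&=\sum_{i\in\cI}\sum_{k}f_i(k)\,e(k)^2,\\
V&=\sum_{i\in\cI}\Big|\sum_k f_i(k)(1-\omega^k)\Big|^2 .
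\end{align*}
Its infimum over nonzero pseudocodewords is $d^2_{\min}$.

\begin{definition}
The \emph{binary fundamental cone} $\cK$~\cite{KLVW} consists of the nonnegative real vectors $\bx$ such that
\[
2x_{i'}\le\sum_{i\in\cI_j}x_i\qquad(j\in\cJ,\ i'\in\cI_j).
\]
\end{definition}

We write $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm.

\section{A Bound for Individual Pseudocodewords}

In~\cite{KSR,SF}, a pseudocodeword is mapped into $\cK$ by averaging the Hamming weight of its symbols. We use a weight adapted to $U$. Set $w(0)=0$ and
\[
w(k)=\max\Big\{1,\ \max_{u\in U}e(uk)/\Delta\Big\}\qquad(k\ne0).
\]

\begin{lemma}
\label{lem:w}
The function $w$ is subadditive, is invariant under multiplication by $U$, and satisfies
\[
\delta\,w(k)\le e(k)\le\Delta\,w(k).
\]
\end{lemma}

\begin{IEEEproof}
The Hamming weight and the functions $k\mapsto e(uk)$ are subadditive, hence so is $w$. Invariance and the upper bound on $e(k)$ are immediate.

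Let $1\le k<q$ and $u\in U$. Then $e(uk)/e(u)=|\sum_{l=0}^{k-1}\omega^{ul}|$ is the modulus of a sum of $k$ distinct $q$-th roots of unity. In any direction, the $k$ roots with the largest projections can be taken to be consecutive. So this modulus is at most $|\sum_{l=0}^{k-1}\omega^{l}|=e(k)/\delta$. It follows that $e(uk)/\Delta\le e(k)/\delta$. As also $1\le e(k)/\delta$, the lower bound follows.
\end{IEEEproof}

The Cauchy--Schwarz step in the next proof is adapted from the treatment of pulse amplitude modulation in~\cite{KSR}.

\begin{lemma}
\label{lem:indiv}
For every pseudocodeword $\bp\ne0$ there are a nonzero $\bx\in\cK$ and numbers $\rho_i\in[1,R]$ such that
\begin{equation}
d_q^2(\bp)\ge\delta^2\cdot
\frac{\big(\sum_{i}\rho_ix_i\big)^2}{\sum_{i}\rho_ix_i^2}.
\label{eq:indiv}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $x_i=\sum_kf_i(k)w(k)$. By Lemma~\ref{lem:w}, the weight of each symbol in an equation~(\ref{eq:cover}) is at most the total weight of the other symbols. Averaging over $\ell$ gives $\bx\in\cK$. Define $\rho_i$ by
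\[
\delta^2\rho_ix_i=\sum_{k\ne0}f_i(k)\,e(k)^2/w(k),
\]
with $\rho_i=1$ if $x_i=0$. Lemma~\ref{lem:w} gives $1\le\rho_i\le R$. Since $w(k)\ge1$ for $k\ne0$, we have $S\ge\delta^2\sum_i\rho_ix_i$. By the triangle and Cauchy--Schwarz inequalities,
\[
V\le\sum_i\Big(\sum_kf_i(k)e(k)\Big)^2\le\sum_i x_i\cdot\delta^2\rho_ix_i .
\]
These two estimates give~(\ref{eq:indiv}).
\end{IEEEproof}

\begin{example}
\label{ex:R}
If $U=\{\pm1\}$, then $R=1$. This is the only possibility for $q=2,3,4,6$. For $U=\zz_q^*$ and $q\ge3$, the unit closest to $q/2$ gives
\[
\Delta=\begin{cases}
2\cos(\pi/(2q)),& q\text{ odd},\\
2\cos(\pi/q),& q\equiv0\pmod4,\\
2\cos(2\pi/q),& q\equiv2\pmod4 .
\end{cases}
\]
Thus $R\approx2.618,\ 5.049,\ 8.291$ for $q=5,7,9$, and $R=\cot^2(\pi/8)=3+2\sqrt2$ for $q=8$. For $q\ge10$ we have $R\ge\cos^2(\pi/5)/\sin^2(\pi/10)>6.8$. Hence, for $U=\zz_q^*$, we have $R\le3+2\sqrt2$ if and only if $q\le8$.
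\end{example}

\section{Inequalities for a Single Parity Check}
\label{sec:local}

The proofs in~\cite{VK,SF} use the inequality $(\sum x_i)^2\ge2\sum x_i^2$ at each check. This inequality has slack when one large entry is balanced by many tiny ones. In the limit, it survives multiplication of the large entry by any factor up to $1+\sqrt2$. The ratio in~(\ref{eq:indiv}) is small when the large entries carry large $\rho_i$, so this slack is of use to us.

Given $\bx\in\cK$, a threshold $\tau\ge0$ and a number $b\ge\sqrt2$, define
\begin{equation}
r_i=\sqrt{x_i(x_i-\tau)_+},\qquad y_i=x_i+b\,r_i .
\label{eq:y}
\end{equation}
By the inequality of arithmetic and geometric means,
\begin{equation}
2x_i-\tau\ge2r_i\qquad\text{whenever }x_i\ge\tau .
\label{eq:amgm}
\end{equation}

\begin{lemma}
\label{lem:local}
Let $j\in\cJ$, $s_j=\sum_{i\in\cI_j}y_i$ and $0\le a\le\tau$. Then
\begin{align}
s_j^2&\ge2\sum_{i\in\cI_j}y_i^2-(b^2-2)\sum_{i\in\cI_j}r_i^2,
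\label{eq:loc1}\\
(s_j-a)^2&\ge(b+2)^2\sum_{i\in\cI_j}r_i^2 .
\label{eq:loc2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Restrict all vectors to $\cI_j$, and put
\[
\Phi(\bv,\bv')=\Big(\sum v_i\Big)\Big(\sum v'_i\Big)-2\sum v_iv_i' .
\]
The definition of $\cK$ gives $\Phi(\bx,\bv)\ge0$ for every $\bv\ge0$. If no $x_i$ exceeds $\tau$, then $\br=0$ and both claims follow.

Otherwise, let $x_0>\tau$ be the largest entry, and let $\sum'$ denote summation over the other indices. Put $X=\sum'x_i\ge x_0$ and $P=\sum'r_i$. Since $r_0$ is the largest entry of $\br$,
\begin{equation}
r_0P\ge{\textstyle\sum'}r_i^2\qquad\text{and}\qquad P^2\ge{\textstyle\sum'}r_i^2 .
\label{eq:P}
\end{equation}
Therefore
\begin{align}
\Phi(\br,\br)&=-r_0^2+2r_0P+P^2-2{\textstyle\sum'}r_i^2\nonumber\\
&\ge-r_0^2+{\textstyle\sum'}r_i^2 .
\label{eq:rr}
\end{align}
We have $r_i^2\ge x_i(x_i-\tau)$, with equality for $i=0$. Using $\tau<x_0\le X$, we obtain
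\begin{align*}
r_0^2-{\textstyle\sum'}r_i^2
&\le x_0^2-{\textstyle\sum'}x_i^2+\tau(X-x_0)\\
&\le x_0X-{\textstyle\sum'}x_i^2\\
&=\tfrac12\big(\Phi(\bx,\bx)-X^2+x_0^2\big)\le\tfrac12\Phi(\bx,\bx).
\end{align*}
Hence $\Phi(\bx,\bx)+2\Phi(\br,\br)\ge0$. Since also $\Phi(\bx,\br)\ge0$,
\begin{align*}
\Phi(\by,\by)&=\Phi(\bx,\bx)+2b\,\Phi(\bx,\br)+b^2\Phi(\br,\br)\\
&\ge(b^2-2)\,\Phi(\br,\br).
\end{align*}
Together with~(\ref{eq:rr}), this proves~(\ref{eq:loc1}).

Next, (\ref{eq:amgm}) gives
\[
s_j-a\ge2x_0-\tau+b(r_0+P)\ge(b+2)r_0+bP .
\]
Squaring and using~(\ref{eq:P}), we get
\[
(s_j-a)^2\ge(b+2)^2r_0^2+(3b^2+4b){\textstyle\sum'}r_i^2 .
\]
Finally, $3b^2+4b\ge(b+2)^2$ because $b^2\ge2$.
\end{IEEEproof}

\section{Eigenvalue Bound}

In this section $\cH$ is $(c,d)$-regular: its columns have weight $c$ and its rows have weight $d\ge2$. Let $\cH_s$ be the real $0/1$ matrix with the same support, and let $\lambda_1\ge\lambda_2\ge\cdots\ge0$ be the eigenvalues of $\cL=\cH_s^T\cH_s$. The all-one vector is an eigenvector for $\lambda_1=cd$.

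We call such a matrix \emph{admissible} if $\lambda_2<2c$. Equivalently, its Tanner graph is connected and $B>0$. Assume that $\cH$ is admissible, and write
\[
\mu=\frac{\lambda_2}{c},\qquad g=2-\mu,\qquad\text{so that}\quad B=\frac{ng}{d-\mu}.
\]
Since $\mu\ge0$ and $d\ge2$,
\begin{equation}
g/B\le d/n\le2/B .
\label{eq:dn}
\end{equation}

For $\bx\in\cK$ and $\br,\by$ as in~(\ref{eq:y}), put
\begin{gather*}
Y=\sum_{i\in\cI}y_i,\qquad D=\sum_{i\in\cI}x_i(\tau-x_i)_+,\\
\Theta_b=(1+b)^2-(b^2-2)/g .
\end{gather*}

\begin{lemma}
\label{lem:global}
If $\tau\ge2Y/B$, then
\begin{align}
\tau Y-D+\Theta_b\|\br\|^2&\le Y^2/B,\label{eq:g1}\\
\Theta_b\|\br\|^2&\le\tfrac{\mu}{2}\,Y^2/B .\label{eq:g2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $E=\frac1c\sum_js_j^2=\frac1c\,\by\cL\by^T$. As in~\cite{Tanner,VK}, expansion of $\by$ in an orthonormal eigenbasis of $\cL$ gives
\begin{equation}
E\le\mu\|\by\|^2+\frac{d-\mu}{n}Y^2=\mu\|\by\|^2+gY^2/B .
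\label{eq:spec}
\end{equation}
Summing~(\ref{eq:loc1}) over $j$ gives
\begin{equation}
E\ge2\|\by\|^2-(b^2-2)\|\br\|^2 .
\label{eq:E1}
\end{equation}
These two inequalities imply
\[
\|\by\|^2-\frac{b^2-2}{g}\|\br\|^2\le Y^2/B .
\]
If $x_i\le\tau$, then $y_i(y_i-\tau)=-x_i(\tau-x_i)$. If $x_i>\tau$, then by~(\ref{eq:amgm}),
\[
y_i(y_i-\tau)=r_i^2+br_i(2x_i-\tau)+b^2r_i^2\ge(1+b)^2r_i^2 .
\]
Thus $\|\by\|^2\ge\tau Y-D+(1+b)^2\|\br\|^2$, and~(\ref{eq:g1}) follows.

The $m=nc/d$ numbers $s_j$ have mean $a=dY/n$, and $a\le\tau$ by~(\ref{eq:dn}). So~(\ref{eq:loc2}) and~(\ref{eq:dn}) give
\begin{align}
E&=\frac dnY^2+\frac1c\sum_j(s_j-a)^2\nonumber\\
&\ge gY^2/B+(b+2)^2\|\br\|^2 .
\label{eq:E2}
\end{align}
Average~(\ref{eq:E1}) and~(\ref{eq:E2}) with the weights $\mu/2$ and $g/2$. Since $g(b+2)^2-\mu(b^2-2)=2g\Theta_b$, the result is
\[
E\ge\mu\|\by\|^2+\tfrac12g^2Y^2/B+g\Theta_b\|\br\|^2 .
\]
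Comparison with~(\ref{eq:spec}) proves~(\ref{eq:g2}).
\end{IEEEproof}

We now choose the threshold $\tau$.

\begin{lemma}
\label{lem:rho}
Let $\bx\in\cK$ be nonzero, let $\rho_i\in[1,R]$, and put $W=\sum_i\rho_ix_i$. For every $b\ge\sqrt2$ with $\Theta_b>0$,
\[
\sum_i\rho_ix_i^2\le\Big(1+\frac\mu2\Big(\frac{R}{\Theta_b}-1\Big)_+\Big)\frac{W^2}{B}.
\]
\end{lemma}

\begin{IEEEproof}
The sum $Y$ is a positive continuous function of $\tau$, and it equals $\sum_ix_i\le W$ for large $\tau$. Hence there is a $\tau>0$ for which
\[
Y=\min\{W,\ B\tau/2\}.
\]
For this $\tau$, Lemma~\ref{lem:global} applies, $Y\le W$, and
\[
\tau(W-Y)=2Y(W-Y)/B\le(W^2-Y^2)/B .
\]
Using $1\le\rho_i\le R$ and then~(\ref{eq:g1}), we find
\begin{align*}
\sum_i\rho_ix_i^2&=\tau W+\sum_i\rho_ix_i(x_i-\tau)\\
&\le\tau W-D+R\|\br\|^2\\
&\le\tau(W-Y)+Y^2/B+(R-\Theta_b)\|\br\|^2\\
&\le W^2/B+(R-\Theta_b)_+\|\br\|^2 .
\end{align*}
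The claim follows from~(\ref{eq:g2}) and $Y\le W$.
\end{IEEEproof}

It remains to choose $b$. Define
\[
\Theta(\mu)=\begin{cases}
\infty,&0\le\mu\le1,\\[0.5ex]
\dfrac{\mu}{(\mu-1)(2-\mu)},&1<\mu\le\sqrt2,\\[1.5ex]
3+2\sqrt2,&\sqrt2\le\mu<2,
\end{cases}
\]
and, with $R/\infty=0$,
\begin{equation}
\kappa(\mu)=\frac{\delta^2}{1+\frac\mu2\big(R/\Theta(\mu)-1\big)_+}.
\label{eq:kappa}
\end{equation}
The function $\kappa$ is continuous on $[0,2)$.

\begin{theorem}
\label{thm:main}
Every admissible matrix with nonzero entries in $U$ satisfies
\[
d^2_{\min}\ge\kappa(\mu)\,B\ge\delta^2\min\Big\{1,\frac{3+2\sqrt2}{R}\Big\}\,B .
\]
\end{theorem}

\begin{IEEEproof}
Combine Lemmas~\ref{lem:indiv} and~\ref{lem:rho}, with $b$ chosen as follows.
\begin{itemize}
\item If $\mu\le1$, then $g\ge1$ and $\Theta_b\ge2b+3$. Take $b$ so large that $\Theta_b\ge R$.
\item If $1<\mu\le\sqrt2$, take $b=g/(\mu-1)\ge\sqrt2$. Then $\Theta_b=1/(\mu-1)+2/g=\Theta(\mu)$.
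\item If $\mu\ge\sqrt2$, take $b=\sqrt2$. Then $\Theta_b=3+2\sqrt2$.
\end{itemize}
This proves the first inequality. In the middle range, $1/\Theta(\mu)=3-\mu-2/\mu\le3-2\sqrt2$. So $\Theta(\mu)\ge3+2\sqrt2$ in all cases, and the second inequality follows from $\mu<2$.
\end{IEEEproof}

\begin{example}
For quaternary PSK the theorem gives $d^2_{\min}\ge2B$, which is twice the bound of~\cite{SF}. For $8$-PSK it gives $d^2_{\min}\ge(2-\sqrt2)B$, which is $4+2\sqrt2\approx6.83$ times that bound.
\end{example}

\begin{example}
For any $q$, an admissible matrix satisfies $d^2_{\min}\ge\delta^2B$ if its nonzero entries are $\pm1$. The same holds for arbitrary unit entries if $\lambda_2\le c$.
\end{example}

\section{Tightness of the Eigenvalue Bound}

We first construct matrices in which only the column weights are equal, and then complete them to regular matrices.

\begin{definition}
A \emph{seed} is a matrix with entries in $U\cup\{0\}$ in which every column is nonzero in the same fraction $1/Q$ of the rows, where $Q>1$. Zero rows and repeated rows are allowed. With $T$ the support of a uniformly random row, the \emph{parameter} of the seed is
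\[
\mu_0=\max_{\by\ne0}\ Q\,\Var\Big(\sum_{i\in T}y_i\Big)\Big/\|\by\|^2 .
\]
\end{definition}

Any distribution on rows with rational probabilities can be realized by repetition. A coordinate vector $\by$ shows that $\mu_0\ge1-1/Q$. A regular matrix with $d<n$ is a seed with $Q=n/d$. Its quadratic form is $\frac1c\by\cL\by^T-\frac dn(\sum y_i)^2$, so its parameter is $\lambda_2/c$.

\begin{lemma}
\label{lem:pad}
Let $\bp$ be a nonzero pseudocodeword of a seed with $\mu_0<2$. There is a sequence of admissible matrices with $n/d=Q$ such that
\[
\mu\to\mu_0,\qquad B\to Q(2-\mu_0),\qquad d^2_{\min}\le d_q^2(\bp).
\]
\end{lemma}

\begin{IEEEproof}
Let the seed have $n_0$ columns. Let $d\to\infty$ through integers for which $n=Qd$ is an integer, and add a set $Z$ of $N=n-n_0$ columns. Form a random new row by drawing a row of the seed, with support $T$, and placing ones on a uniformly random subset of $Z$ of size $k=d-|T|$. A column in $Z$ is then nonzero with probability $(d-n_0/Q)/N=1/Q$. So the new matrix is regular. Extended by zeros, $\bp$ remains a pseudocodeword, since each new row can use the permutations of the row it came from.

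Let $\bar y$ be the mean on $Z$ of a real vector $\by$. Given $T$, the sum of $\by$ over the new row has mean $d\bar y+\sum_{i\in T}(y_i-\bar y)$ and variance
\[
\frac{k(N-k)}{N(N-1)}\sum_{i\in Z}(y_i-\bar y)^2 .
\]
Here $k/N\to1/Q$ uniformly in $T$. Hence $Q$ times the total variance is at most
\[
\mu_0\sum_{i\notin Z}(y_i-\bar y)^2+\Big(1-\frac1Q+o(1)\Big)\sum_{i\in Z}(y_i-\bar y)^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\sum_{i\notin Z}(y_i-\bar y)^2\le\Big(1+\frac{n_0}{N}\Big)\Big(\sum_{i\notin Z}y_i^2+N\bar y^2\Big).
\]
Since $1-1/Q\le\mu_0$, we obtain $\mu\le\mu_0+o(1)$. Vectors that vanish on $Z$ give $\mu\ge\mu_0$. Thus the matrix is admissible for large $d$, and $B=Qd(2-\mu)/(d-\mu)\to Q(2-\mu_0)$.
\end{IEEEproof}

The next seed has a pseudocodeword with two large coordinates and many small ones. The large coordinates contribute a positive fraction of $V$, but a vanishing fraction of $S$.

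\begin{lemma}
\label{lem:seed}
Fix $\mu\in(1,2)$. For every large integer $Q$ there is a seed with a pseudocodeword $\bp$ such that, as $Q\to\infty$, we have $\mu_0\to\mu$ and
\[
\frac{d_q^2(\bp)}{Q(2-\mu_0)}\to\frac{\delta^2}{1+\frac\mu2(R/\Theta(\mu)-1)} .
\]
\end{lemma}

\begin{IEEEproof}
Put $g=2-\mu$, $\theta=1+\sqrt2$ and
\[
\gamma=\frac{g\,\Theta(\mu)}{\mu},\quad
\alpha=\min\Big\{1,\frac{g\theta}{\sqrt2}\Big\},\quad
t=\big\lceil\sqrt{Q/\gamma}\,\big\rceil .
\]
Note that $\alpha=1$ exactly when $\mu\le\sqrt2$. If $\alpha$ is irrational, we use in the construction rational numbers in $(0,1]$ that tend to $\alpha$. This changes none of the limits below. Choose $u\in U$ with $e(u)=\Delta$.

\emph{The seed.} There are two \emph{heavy} columns and $2Q$ \emph{light} columns. A random row has
\begin{enumerate}
\item with probability $(1-\alpha)/Q$, the entries $1,-1$ in the heavy columns;
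\item with probability $2\alpha/Q$, the entry $1$ in one heavy column and the entry $-u$ in $t$ light columns;
\item with probability $1-\alpha t/Q$, the entries $1,-1$ in two light columns.
\end{enumerate}
All sets of columns are chosen uniformly, and all other entries are zero. With the remaining probability $(\alpha t-1-\alpha)/Q$ the row is zero. These probabilities are nonnegative for large $Q$. Each heavy column and each light column is nonzero with probability $1/Q$.

\emph{The parameter.} The law of $T$ is invariant under permutations within each class of columns. So the matrix of the quadratic form preserves the space of vectors that are constant on each class. A vector supported on one class and summing to zero is an eigenvector, with eigenvalue
\[
Q\big(\Pr[i\in T]-\Pr[i,i'\in T]\big)\le1,
\]
where $i\ne i'$ belong to that class.

Now let $\by$ equal $\xi$ on the heavy columns and $\eta/t$ on the light columns. Then $\|\by\|^2\to2(\xi^2+\gamma\eta^2)$, and
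\begin{align*}
Q\Var\Big(\sum_{i\in T}y_i\Big)
&=4(1-\alpha)\xi^2+2\alpha(\xi+\eta)^2\\
&\quad+\frac{4(Q-\alpha t)\eta^2}{t^2}-\frac4Q\Big(\xi+\frac{Q\eta}t\Big)^2 .
\end{align*}
The second line equals $-4\alpha\eta^2/t-8\xi\eta/t-4\xi^2/Q$, whose coefficients tend to zero. Direct expansion gives
\begin{multline*}
\mu(\xi^2+\gamma\eta^2)-2(1-\alpha)\xi^2-\alpha(\xi+\eta)^2\\
=\begin{cases}
((\mu-1)\xi-\eta)^2/(\mu-1),&\mu\le\sqrt2,\\
g(\xi-\theta\eta)^2/\sqrt2,&\mu\ge\sqrt2 .
\end{cases}
\end{multline*}
This form is nonnegative and has a nontrivial zero. Hence the largest eigenvalue on this two-dimensional space tends to $\mu>1$, and so $\mu_0\to\mu$.

\emph{The pseudocodeword.} Take $M=t$. Give all copies of a heavy variable the value $u$. Give the first copy of a light variable the value $1$, and its other copies the value $0$. For rows of types 1 and 3, use identity permutations. For a row of type 2, join the nonzero copies of its $t$ light variables to distinct copies of the check. Each copy of that check then reads $u-u=0$.

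For this pseudocodeword,
\[
S=2\Delta^2+2Q\delta^2/t,\qquad V=2\Delta^2+2Q\delta^2/t^2 .
\]
Since $Q/t^2\to\gamma$,
\[
\frac{S^2}{V\,Q(2-\mu_0)}\to\frac{2\gamma\delta^2}{g(R+\gamma)}
=\frac{\delta^2}{g/2+\mu R/(2\Theta(\mu))},
\]
which is the stated limit.
\end{IEEEproof}

The following theorem shows that $\kappa$ is the largest continuous function for which Theorem~\ref{thm:main} holds.

\begin{theorem}
\label{thm:tight}
For every $q$, $U$, $\mu_*\in(0,2)$ and $\varepsilon>0$, there is an admissible matrix with nonzero entries in $U$ such that
\begin{equation}
|\mu-\mu_*|<\varepsilon,\qquad d^2_{\min}<(\kappa(\mu_*)+\varepsilon)\,B .
\label{eq:tight}
\end{equation}
\end{theorem}

\begin{IEEEproof}
If $R>\Theta(\mu_*)$, then $\mu_*>1$, and we apply Lemma~\ref{lem:seed} followed by Lemma~\ref{lem:pad}.

Otherwise $\kappa(\mu_*)=\delta^2$. Take a rational $Q>1$ close to $2/(2-\mu_*)$. Consider the seed with two columns in which a fraction $1/Q$ of the rows equal $(1,-1)$ and the rest are zero. Its quadratic form is $(1-1/Q)(y_1+y_2)^2$. So $\mu_0=2-2/Q$ is close to $\mu_*$, and $Q(2-\mu_0)=2$. The codeword $(1,1)$ has squared pseudodistance $2\delta^2$, and Lemma~\ref{lem:pad} applies.
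\end{IEEEproof}

Letting $\mu_*\to2$ and using Example~\ref{ex:R}, we obtain the result announced in the introduction.

\begin{corollary}
\label{cor:const}
Over all admissible matrices with nonzero entries in $U$,
\[
\inf\frac{d^2_{\min}}{B}=\min\Big\{\delta^2,\ (3+2\sqrt2)\frac{\delta^4}{\Delta^2}\Big\}.
\]
For $U=\zz_q^*$, this equals $4\sin^2(\pi/q)$ if and only if $q\le8$, and it is asymptotic to $(12+8\sqrt2)\pi^4/q^4$ as $q\to\infty$.
\end{corollary}

The matrices above are dense, and we have not controlled their rate. Standard tools remove either of these features.

\begin{theorem}
\label{thm:variants}
Let $q$, $U$, $\mu_*$ and $\varepsilon$ be as in Theorem~\ref{thm:tight}.
\begin{enumerate}
\item[(a)] If $\mu_*>1$, then for some fixed $c,d$ there are arbitrarily long admissible $(c,d)$-regular matrices that satisfy~(\ref{eq:tight}).
\item[(b)] If $p^h$ is a prime power dividing $q$, then some admissible matrix satisfies~(\ref{eq:tight}) and defines a code $\mathcal C$ of rate $\frac1n\log_q|\mathcal C|\ge\log_qp^h-\varepsilon$. In particular, the rate can approach $1$ when $q$ is a prime power.
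\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Take a matrix from the proof of Theorem~\ref{thm:tight} with $\mu>1$ and $d\ge3$. Repeating all rows equally often leaves $\mu$, $B$ and $d_{\min}$ unchanged. So we may assume that $c\ge3$ and $(\sqrt{c-1}+\sqrt{d-1})^2\le\mu c$.

By~\cite{MSS}, every $(c,d)$-biregular bipartite graph has a $2$-cover whose additional adjacency eigenvalues have modulus at most $\sqrt{c-1}+\sqrt{d-1}$. Pass to this cover, keeping the edge labels. Then $\lambda_2$ is unchanged and $B$ doubles. Copying the values and permutations of a pseudocodeword to the cover doubles $S$, $V$ and $S^2/V$. So~(\ref{eq:tight}) is preserved, and the step can be repeated.

(b) In both cases of Theorem~\ref{thm:tight} we may choose $1/Q=a/p^s$ with integers $a,s$. Take a matrix far along the sequence of Lemma~\ref{lem:pad}. Let $F$ be the field of order $p^s$, let $F_0\subset F$ have $a$ elements, and add columns indexed by $G=F^N$. Extend each row in all possible ways by the indicator of $\phi^{-1}(F_0)$, where $\phi:G\to F$ is affine and nonconstant.

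The new matrix is regular with the same $Q$, and pseudocodewords extend by zeros. The two parts of a random row are independent, so the quadratic form is block diagonal. The block on $G$ has diagonal entries $1-1/Q$, equal off-diagonal entries and zero row sums. Its largest eigenvalue is $(1-1/Q)|G|/(|G|-1)$. As $N\to\infty$, the new parameter therefore tends to the old value $\mu$, and $B\to Q(2-\mu)$. Thus~(\ref{eq:tight}) holds for large $N$.

To bound the rate we use powers of the augmentation ideal, as in the theory of Reed--Muller codes~\cite{Berman}. Let $J$ be the ideal of the group ring $\zz_{p^h}[G]$ generated by the elements $v-1$, where $v$ runs over $sN$ generators of $G$, written multiplicatively. A nonzero linear map $G\to F$ induces a ring homomorphism to $\zz_{p^h}[F]$, which sums the coefficients over each fibre. In $\zz_{p^h}[F]$ every $(v-1)^p$ is divisible by $p$, so $(v-1)^{ph}=0$. As the group $F$ has $s$ generators, the homomorphism vanishes on $J^\nu$, where $\nu=sph$.

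Hence every $z\in J^\nu$ sums to zero on every affine hyperplane. The word equal to $(q/p^h)z$ on $G$ and to zero elsewhere is thus a codeword. The quotient by $J^\nu$ is spanned by at most $(sN+1)^\nu=o(|G|)$ monomials in the elements $v-1$. So $|\mathcal C|\ge p^{h(1-o(1))|G|}$, while $n=(1+o(1))|G|$.
\end{IEEEproof}

All of these constructions use redundant rows. We do not claim that (a) and (b) can be achieved together, or that $\kappa$ is optimal for a prescribed pair $(c,d)$.

\section{Linear-Programming Bound}

In this section $\cH$ need not be regular, and we assume that $\cK\ne\{0\}$. Let $\cK_1$ be the set of real $n\times n$ matrices whose entries sum to $1$ and whose rows and columns all lie in $\cK$. Put
\[
\Lambda=\frac1{\max_{A\in\cK_1}\operatorname{tr}A},\qquad
w_{\min}=\min_{0\ne\bx\in\cK}\frac{(\sum_ix_i)^2}{\|\bx\|^2}.
\]
Here $w_{\min}$ is the binary minimum pseudoweight. The matrices $\bx^T\bx/(\sum_ix_i)^2$ show that $w_{\min}\ge\Lambda$~\cite{VK}. The LP bound of~\cite{SF} reads $d^2_{\min}\ge(\delta^4/4)\Lambda$. The next theorem shows that, for $U=\zz_q^*$ and large $q$, its constant can be raised only by a factor tending to $1$.

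\begin{theorem}
\label{thm:lp}
Every such matrix with nonzero entries in $U$ satisfies
\[
d^2_{\min}\ge\frac{\delta^4}{\Delta^2}\,w_{\min}\ge\frac{\delta^4}{\Delta^2}\,\Lambda .
\]
For every $q$ and $U$, both $d^2_{\min}/w_{\min}$ and $d^2_{\min}/\Lambda$ have infimum $\delta^4/\Delta^2$ over these matrices.
\end{theorem}

\begin{IEEEproof}
The bound follows from~(\ref{eq:indiv}), using $\rho_i\ge1$ in the numerator and $\rho_i\le R$ in the denominator.

For tightness, let $s\ge2$ be an integer, and put $t=s^2$ and $N=s^3$. Choose $u\in U$ with $e(u)=\Delta$. On the variables $z_0,\dots,z_N$, impose the checks
\[
z_i-z_{i+1}=0\quad(1\le i<N),\qquad z_0-u\sum_{i=1}^tz_i=0 .
\]
Every $\bx\in\cK$ has $x_1=\dots=x_N$ and $x_0\le tx_1$. So for $A\in\cK_1$, the entries $A_{i,i'}$ with $i,i'\ge1$ have a common value $a\le1/N^2$, and $A_{0,0}\le tA_{0,1}\le t^2a$. It follows that
\[
\Lambda\ge\frac{N^2}{t^2+N}=\frac{s^2}{1+1/s}.
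\]
Form a pseudocodeword in a $t$-cover as in Lemma~\ref{lem:seed}, with $z_0$ heavy and the other variables light. It gives
\[
d^2_{\min}\le\frac{(\Delta^2+s\delta^2)^2}{\Delta^2+\delta^2/s}.
\]
Hence $d^2_{\min}/w_{\min}\le d^2_{\min}/\Lambda\le\delta^4/\Delta^2+o(1)$ as $s\to\infty$.
\end{IEEEproof}

\begin{example}
For $U=\zz_q^*$, the table compares the constant that~\cite{SF} obtains with the optimal constants of Theorem~\ref{thm:lp} and Corollary~\ref{cor:const}. The entry for $q=3$ uses the separate ternary calculation of~\cite{SF}. Values are rounded.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$q$ & \cite{SF} & LP & eigenvalue & $\delta^2$\\ \hline
2 & 4 & 4 & 4 & 4\\
3 & 3 & 3 & 3 & 3\\
4 & 1 & 2 & 2 & 2\\
5 & 0.477 & 0.528 & 1.382 & 1.382\\
6 & 0.25 & 1 & 1 & 1\\
7 & 0.142 & 0.149 & 0.753 & 0.753\\
8 & 0.0858 & 0.101 & 0.586 & 0.586\\
9 & 0.0547 & 0.0564 & 0.329 & 0.468\\
16 & 0.00579 & 0.00602 & 0.0351 & 0.152
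\end{tabular}
\end{center}
\end{example}

\end{document}
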